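# How many rounds does multiview clustering need? Intermediate fusion in mixtures of multilayer stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the views of a dense mixture of multilayer Stochastic Block Models (SBM) must interact to find a partition correlated with the true one. In each round, each of the $V$ views publishes $B$ bits, for instance a clustering of the $N$ observations. A message may depend arbitrarily on the view's data and on all earlier messages. Suppose that every view lies strictly below its own information-theoretic recovery threshold, and that $V$ exceeds a constant. Then the optimal number of rounds is of order $1+\log(N^2/B)/\log V$. For fixed $V$, the optimal total communication is of order $N\log N$ bits, however it is scheduled. When the signal of each view is below a small constant, the number of views needed with $T$ rounds is of order $(N^2/B)^{1/T}$. A quantized power method attains all three bounds. The main tool is an inequality showing that a subcritical view amplifies side information by at most a constant factor, up to a sublinear error, even when that information depends on the view.

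## 1. Introduction

Methods for multiview clustering are classified by the moment at which the views meet. *Early fusion* pools the data. *Late fusion* clusters each view and then combines the partitions. *Intermediate fusion* lets the views inform one another while the clustering is being built.

De Santiago, Szafranski and Ambroise (2024) introduced the mimi-SBM, in which one partition of the observations traverses a mixture of views, and they use it for late fusion. This strategy is natural when each view can be clustered alone. However, a main reason for collecting several views is that none of them suffices. One may then let the views exchange partitions, revise them and exchange them again, as in collaborative clustering (Cornuéjols et al., 2018). We ask how long this exchange has to last.

**Contribution.** We take the mimi-SBM as a model for the raw views and allow arbitrary messages and unlimited computation. Assume that no single view can recover the clusters, even with slightly more signal. We obtain three results.

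1. The optimal number of rounds is of order $1+\log(N^2/B)/\log V$. This holds for any number of clusters and components, up to the single-view threshold.
2. With a fixed number of views, order $N\log N$ bits must be exchanged. Above the single-view threshold, $O(N)$ bits suffice.
3. For small signals, $T$ exchanges of partitions need order $N^{1/T}$ views. Late fusion needs $N$ views, and a second exchange brings this down to $\sqrt N$.

The difficulty is that a view reuses its data. It can steer the other views toward the questions whose answers it is best placed to exploit, so what it hears depends on its own noise.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 defines the protocols and states the lower bounds. Section 4 gives the matching algorithm, and Section 5 compares the fusion strategies. The proofs are in the appendices.

## 2. Background

### 2.1 Fusion strategies for block models

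**Pooling the layers.** Aggregation lowers the detectability threshold (Taylor et al., 2016). Lei, Zhang and Zhu (2024) and Gong, Huang and Li (2026) establish thresholds for procedures that see all layers. Lei and Lin (2023) aggregate squared adjacency matrices to prevent cancellation between layers, and our algorithm does the same.

**Combining separate clusterings.** Paul and Chen (2020) compare early, intermediate and late spectral methods. Cohen-Addad et al. (2024) analyze late fusion when each view carries a coarsening of the partition. Their upper and lower bounds concern views that each lie above the Kesten–Stigum threshold. We study the opposite regime.

### 2.2 Inference under communication constraints

**Arbitrary messages.** Braverman et al. (2016), Barnes, Han and Özgür (2020) and Dudeja and Hsu (2024) prove lower bounds for interactive estimation. These bounds relate bits to sample size and do not distinguish between numbers of rounds.

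**Matrix–vector products.** The closest result is that of Simchowitz, El Alaoui and Recht (2018). They show that order $\log N$ adaptive matrix–vector products are needed to find the spike of a deformed Wigner matrix. We borrow their plan of proving that information grows at most geometrically. Their argument uses the linearity of the answers, whereas one of our messages may encode a leading eigenvector, a minimum bisection or a posterior sample. We know of no earlier multi-round or superlinear lower bound for our problem with unrestricted messages.

### 2.3 Posterior distributions below the threshold

The posterior of a subcritical view resembles a high-temperature spin glass. For the Sherrington–Kirkpatrick model, a log-Sobolev inequality holds at small inverse temperature (Bauerschmidt and Bodineau, 2019). Throughout the high-temperature phase, the covariance is bounded (El Alaoui and Gaitonde, 2022) and a Poincaré inequality has been announced (OpenAI, 2026). We need Bernoulli edges, $K$ labels, and linear control of changes of measure with relative entropy up to order $N$. We obtain it from the free energy of Thouless, Anderson and Palmer (1977), using the many-replica device of Subag (2018) and Chen, Panchenko and Subag (2023).

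## 3. Fusion protocols for the mimi-SBM

**Latent structures.** The labels $Z_1,\dots,Z_N\in\{1,\dots,K\}$ have law $\pi$. The components $W_1,\dots,W_V\in\{1,\dots,Q\}$ have law $\rho$. All these variables are independent.

**Observations.** Given $(Z,W)$, the entries $A_{ijv}$, $i<j$, are independent Bernoulli variables with parameters $\alpha_{Z_iZ_jW_v}$. We work at the scale where a dense view begins to be informative:
$$\alpha_{kls}=p+\varepsilon\sqrt{p(1-p)}\;\Gamma_s(k,l),\qquad \varepsilon=N^{-1/2}.$$
Two assumptions hold throughout.

- $\mathcal A1$: The number $p\in(0,1)$, the positive vectors $\pi,\rho$ and the symmetric matrices $\Gamma_s$ do not depend on $N$.
- $\mathcal A2$: $\sum_l\Gamma_s(k,l)\pi_l=0$ for all $k,s$, so that expected degrees do not reveal the clusters.

Let $r=K-1$. Choose $\phi:\{1,\dots,K\}\to\mathbb R^r$ with mean zero and identity covariance under $\pi$. By $\mathcal A2$, we have $\Gamma_s(k,l)=\phi(k)^\top\Lambda_s\phi(l)$ for a symmetric matrix $\Lambda_s$. Its operator norm $\lambda_s$ is the *signal* of component $s$. Put $x_i=\phi(Z_i)$, and stack these vectors into $x\in\mathbb R^{Nr}$.

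**Score.** Let $\hat Z$ be a partition into at most $K$ groups, with contingency table $(n_{kl})$ against $Z$. Its score is
$$\Omega(\hat Z)=\sum_{k,l}\frac{(n_{kl}-\pi_kn_{\cdot l})^2}{\pi_kN^2}=\sum_l\Big|\frac1N\sum_{i:\hat Z_i=l}x_i\Big|^2 .$$
When the score tends to zero, the table factorizes asymptotically and the Adjusted Rand Index tends to zero.

### 3.1 Weak views

A matrix $\Gamma$ is **weak** if, for some $\gamma>1$, the best expected score obtainable from one entire view with matrix $\gamma\Gamma$ tends to zero. In other words, the view lies strictly below its information-theoretic threshold. For two balanced clusters, this means $\lambda<1$ (Deshpande, Abbe and Montanari, 2017).

### 3.2 Protocols

The views write bits on a public board, and the content of the board determines who writes next. Each bit is any function of the writer's adjacency matrix, the board and random coins. The output $\hat Z$ is computed from the board and the coins. The model parameters may be used freely.

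In a **$(T,B)$-protocol** there are $T$ rounds. In each round, all views simultaneously write $B$ bits. Let $\Omega_N(V,T,B)$ be the best expected score of such a protocol. We always assume $N/2\le B\le N^2$. A partition takes $B\asymp N$ bits, so late fusion is the case $T=1$, $B\asymp N$. Early fusion is the case $B=N^2$.

Constants $c,C>0$ depend only on the model parameters, and $N$ is assumed large.

### 3.3 Lower bounds

**Theorem 1 (Rounds).** *If every $\Gamma_s$ is weak, then for all $V,T\ge1$,*
$$\Omega_N(V,T,B)\le (CV)^T\,(B/N^2)^{1/4}.$$
*Moreover, there is $\lambda_0=\lambda_0(\pi,p)>0$ such that, if $\max_s\lambda_s\le\lambda_0$, then*
$$\Omega_N(V,T,B)\le (CV)^T\,B/N^2 .$$

**Theorem 2 (Total communication).** *Suppose that every $\Gamma_s$ is weak, and fix $V$. For large $N$, every protocol that writes at most $B_{\rm tot}$ bits, in any number of turns, satisfies*
$$\mathbb E\,\Omega(\hat Z)\le CN^{-1/4}\exp\big(CV^2B_{\rm tot}/N\big).$$

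*Proof.* See Appendix D. ∎

Weakness is necessary, except possibly at the threshold itself. Indeed, a view that succeeds alone can simply publish its partition.

### 3.4 Stability of the posterior

The bounds for weak views rest on the following statement about a single view.

**Theorem 3.** *Let $Y$ be one view with a weak matrix. Let $\Pi$ be any finitely valued random variable, jointly distributed with $(Z,Y)$. Then*
$$\mathbb E\,\big|\mathbb E[x\mid Y,\Pi]\big|^2\le C\big(I(Z;\Pi\mid Y)+N^{3/4}\big).$$

*Proof.* See Appendix B. ∎

The left side is the expected sum, over the observations, of the $\chi^2$ divergence of the posterior label distribution from $\pi$. The variable $\Pi$ may depend on the noise in $Y$ in any way, which is what allows us to treat interaction.

## 4. A quantized power method

Let $Y^v$ be the symmetric matrix with zero diagonal and entries $(A_{ijv}-p)/\sqrt{p(1-p)}$. The algorithm is a noisy power method in the sense of Hardt and Price (2014).

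> **Algorithm 1.** Let $d=\max(1,\lfloor B/N\rfloor)$, and let $h$ be a large constant.
>
> 1. View $v$ forms $G_v$, the matrix $N^{-1}(Y^v)^2$ with its diagonal set to zero.
> 2. Draw a public, uniformly random $N\times d$ matrix $U_0$ with orthonormal columns.
> 3. For $t=0,\dots,T-1$, view $v$ rounds each entry of $\sqrt N\,G_vU_t/(h\|U_t\|)$ to a neighbouring integer, independently and without bias. It publishes the resulting matrix $M_v$. Set $U_{t+1}=\frac{h\|U_t\|}{V\sqrt N}\sum_vM_v$.
> 4. Round the leading left singular vector of $U_T$ to a bipartition, as in Proposition 7.

When $d=1$, each message is itself a clustering of the observations, indexed by integers.

**Theorem 4.** *Suppose that some $\Gamma_s$ is nonzero. There are $C,\omega_0>0$ such that $V\ge C(N^2/B)^{1/T}$ implies $\Omega_N(V,T,B)\ge\omega_0$. Algorithm 1 attains this score, after discarding surplus views and rounds.*

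*Proof.* See Appendix E. ∎

## 5. Selection of a fusion strategy

Fix $\omega\in(0,\omega_0]$. A protocol *succeeds* if its expected score is at least $\omega$. Rearranging Theorems 1, 2 and 4 gives the following.

**Corollary 5.** *Suppose that the $\Gamma_s$ are weak and not all zero. There is a constant $V_0$ with the following properties.*

1. *For $V\ge V_0$, the least number of rounds needed to succeed is of order $1+\log(N^2/B)/\log V$, uniformly in $V$ and $B$.*
2. *For fixed $V\ge V_0$, the least total number of bits needed to succeed is of order $N\log N$.*
3. *If $\max_s\lambda_s\le\lambda_0$, the least number of views needed to succeed is of order $(N^2/B)^{1/T}$, uniformly in $T$ and $B$.*

| Strategy | Rounds | Bits per message | Views needed |
|---|---|---|---|
| Early fusion | $1$ | $N^2$ | $1$ |
| Late fusion | $1$ | $N$ | $N$ |
| Intermediate fusion | $T$ | $N$ | $N^{1/T}$ |
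| Intermediate fusion | $\log N$ | $N$ | $1$ |

*Table 1: Orders of magnitude for small signals.*

Richer summaries help little. With boundedly many weak views, messages of $N^{1.99}$ bits still require order $\log N$ rounds.

## Conclusion

The threshold of a single view governs the cost of fusion. Above it, one published partition is enough. Below it, a bounded number of views must interact for order $\log N$ rounds and exchange order $N\log N$ bits. No local clustering method improves on power iteration by more than a constant factor in either quantity.

One gap remains. Between $\lambda_0$ and the threshold, we determine the order of the number of rounds but not the exact exponent for the number of views. With partitions as messages, that number lies between $cN^{1/(4T)}$ and $CN^{1/T}$, and we expect the upper bound to be correct. Sparse views and views exactly at the threshold are not covered.

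## Appendix A. Preliminaries

### A.1 Notation and recalled results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The $N\times r$ matrix with rows $x_i^\top$ is $X$.

For a single standardized view $Y$ we drop the index $s$. For a pair $e=\{i,j\}$, put $\Gamma_e=\Gamma(Z_i,Z_j)$. Let $P_0$ be the law of $Y$ when $\Gamma=0$. Under $P_0$, the $Y_e$ are independent, bounded and centered, with variance one. Given $Z$, the entry $Y_e$ has density $1+\varepsilon\Gamma_eY_e$ relative to $P_0$, and hence mean $\varepsilon\Gamma_e$.

For $\gamma>1$, to *degrade* a view is to keep each entry with probability $1/\gamma$ and otherwise redraw it from $P_0$. This turns the matrix $\gamma\Gamma$ into $\Gamma$.

We use the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, and the Donsker–Varadhan inequality
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu \exp F.\tag{DV}$$
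We also use four published facts.

- **(F1)** A random vector has *convex concentration* if $P(|F-\mathbb EF|>t)\le2\exp(-ct^2)$ for every convex 1-Lipschitz $F$. A vector made of independent blocks of bounded norm has this property (Talagrand, 1995). If the negative log-density has Hessian $\succeq cI$, the bound holds for all 1-Lipschitz $F$ (Ledoux, 2001).
- **(F2)** If $\xi$ is centered and has convex concentration, then $\log\mathbb E\exp(\xi^\top D\xi-\mathbb E\,\xi^\top D\xi)\le C\|D\|_F^2$ whenever $\|D\|\le c$ (Adamczak, 2015).
- **(F3)** Consider a symmetric $N\times N$ matrix with independent, centered, bounded entries of variance at most $\sigma^2$. Its norm is at most $C(\sigma\sqrt N+\sqrt{\log N})$ with probability at least $1-N^{-20}$ (Bandeira and van Handel, 2016).
- **(F4)** Under $P_0$, the spectral distribution of $\varepsilon Y$ tends to the semicircle law, and $\|\varepsilon Y\|\to2$. Add a deterministic symmetric matrix of bounded rank whose eigenvalues converge and whose norm tends to $\theta>1$. Then the norm of the sum tends to $\theta+1/\theta$ (Pizzo, Renfrew and Soshnikov, 2013). These limits hold in probability.

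### A.2 Three elementary propositions

**Proposition 6 (Score and information).** *If $\hat Z$ is a function of $\Pi$, then $\mathbb E\,\Omega(\hat Z)\le C(1+I(Z;\Pi))/N$.*

*Proof.* For a fixed partition, Hoeffding's inequality gives $\mathbb E\exp(cN\Omega)\le C$. Apply (DV) to the law of $Z$ given $\Pi$, and average. ∎

**Proposition 7 (Rounding).** *For each $\eta>0$, there is a randomized map from unit vectors $w$ to bipartitions whose expected score is at least $c(\eta)>0$ whenever $|X^\top w|\ge\eta\sqrt N$.*

*Proof.* Draw independent signs $\sigma_i$ whose means are $\sqrt Nw_i/a$, clipped to $[-1,1]$. Clipping changes a number $t$ by at most $t^2$. Hence $|\mathbb E\sum_i\sigma_ix_i|\ge\eta N/a-CN/a^2$. Take $a=2C/\eta$, and use $\Omega\ge\frac12|N^{-1}\sum_i\sigma_ix_i|^2$ and Jensen's inequality. ∎

The next statement is due to Montanari (2008) and Raghavendra and Tan (2012).

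**Proposition 8 (Pinning).** *For every $n\ge1$, there is a set $O$ of at most $n$ observations such that $\mathbb E\|\mathrm{Cov}(x\mid Y,\Pi,Z_O)\|_F^2\le CN^2/n$.*

*Proof.* The chain rule gives $\sum_{a\le n}I(Z_i;Z_{j_a}\mid Y,\Pi,Z_{j_1},\dots,Z_{j_{a-1}})\le\log K$. Average over independent uniform indices $i,j_1,\dots,j_n$. For some $O$, the mean of $I(Z_i;Z_j\mid Y,\Pi,Z_O)$ over $(i,j)$ is then at most $(\log K)/n$. Pinsker's inequality concludes. ∎

## Appendix B. The posterior of a weak view

In this appendix $\Gamma$ is weak. Write $\pi(z)=\prod_i\pi_{z_i}$ and
$$L_z=\prod_{i<j}\big(1+\varepsilon\Gamma(z_i,z_j)Y_{ij}\big),\qquad L=\sum_z\pi(z)L_z,\qquad \mu_Y(z)=\pi(z)L_z/L .$$
For two labelings $z,z'$, define
$$R=\frac1N\sum_i\phi(z_i)\phi(z_i')^\top,\qquad q=\mathrm{tr}(\Lambda R\Lambda R^\top)=\frac1{N^2}\sum_{i,j}\Gamma(z_i,z_j)\Gamma(z_i',z_j').$$
Note that $q\le\lambda^2\|R\|_F^2$.

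### B.1 Overlap of two posterior samples

**Proposition 9.** *We have $\lambda<1$. Let $Z'$ be drawn from $\mu_Y$, independently of $Z$ given $Y$. Then*
$$\mathbb E\exp\big(cN\|R(Z,Z')\|_F^2\big)\le C,\tag{1}$$
*and for every set $\mathcal E$,*
$$P(Y\in\mathcal E)\le C\sqrt{P_0(\mathcal E)}+C\exp(-cN).\tag{2}$$

El Alaoui, Krzakala and Jordan (2020) prove related overlap bounds for rank-one Gaussian models. Step 3 below is a truncated version of the second moment computation of Banks et al. (2016).

*Proof.* Let $Y^+$ be a view with matrix $\gamma\Gamma$, with $\gamma$ as in the definition of weakness.

*Step 1: $\lambda<1$.* Couple $Y^+$ with a matrix $Y^0\sim P_0$, independent of $Z$, by thresholding the same uniform variables. Given $Z$, the entries of $Y^+-Y^0$ are independent and have variance $O(\varepsilon)$. By (F3),
$$\|\varepsilon Y^+-\varepsilon Y^0-\gamma X\Lambda X^\top/N\|\to0$$
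in probability. Also $X^\top X/N\to I$.

If $\lambda\ge1$, then (F4) gives $\|\varepsilon Y^+\|\ge2+c$ with probability tending to one. Since $\|\varepsilon Y^0\|\to2$, the corresponding unit eigenvector $w$ satisfies $|X^\top w|\ge c'\sqrt N$. Proposition 7 then contradicts weakness.

*Step 2: for each $\delta>0$, $P(q(Z,Z')>\delta)\le\exp(-c_\delta N)$ for large $N$.* Suppose instead that this probability is $\exp(-o(N))$ along a subsequence. Set
$$\Phi(Z,Y)=\log\sum_{z'}\mu_Y(z')\exp\big(-N(\delta-q(Z,z'))_+\big)\le0 .$$
Changing one entry of $Y$ changes $\Phi$ by $O(\varepsilon)$. Changing one label changes $\Phi$ by $O(1)$ at fixed $Y$. It also changes the laws of $N-1$ entries by $O(\varepsilon)$ each in total variation, so it changes $\mathbb E[\Phi\mid Z]$ by $O(1)$. Two applications of McDiarmid's inequality give
$$P(|\Phi-\mathbb E\Phi|>tN)\le4\exp(-ct^2N).$$

Along the subsequence, $\mathbb E\exp\Phi\ge\exp(-o(N))$. Since $\Phi\le0$, concentration forces $\mathbb E\Phi=-o(N)$. Hence, with probability tending to one, $\mu_Y$ gives mass $\exp(-o(N))$ to $\{z':q(Z,z')\ge\delta/2\}$. A list of $\exp(o(N))$ posterior samples therefore contains such a $z'$ with probability tending to one.

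We now find a good member of this list using $Y^+$. Produce $Y$ by degrading $Y^+$, let $S$ be the set of kept pairs, and draw the list from $\mu_Y$. Give each candidate the value
$$\tau(z')=2N^{-3/2}\sum_{\{i,j\}\notin S}Y^+_{ij}\,\Gamma(z_i',z_j').$$
Given $Z$, $S$ and the list, the entries in this sum are independent. A deviation $t$ from the conditional mean has probability at most $2\exp(-ct^2N)$, so all deviations on the list are $o(1)$.

By Hoeffding's inequality for $S$ and a union bound over the $K^{2N}$ pairs of labelings, the conditional mean is $(\gamma-1)q(Z,z')+o(1)$, uniformly in $z'$. The candidate maximizing $\tau$ thus has $q\ge\delta/3$ with probability tending to one. Since $q\le\|R\|_F^2\le C\,\Omega(z')$, this contradicts weakness.

*Step 3: second moment.* We have
$$\mathbb E_0L_zL_{z'}=\prod_{i<j}\big(1+\varepsilon^2\Gamma(z_i,z_j)\Gamma(z_i',z_j')\big)\le C\exp(Nq/2).$$
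For $a>0$, it follows that
$$\mathbb E\big[L\exp(aN\|R\|_F^2)\mathbf 1_{q\le\delta}\big]\le C\,\mathbb E_{\pi\otimes\pi}\big[\exp(Nq/2+aN\|R\|_F^2)\mathbf 1_{q\le\delta}\big].\tag{3}$$

Under $\pi\otimes\pi$, the matrix $R$ is an average of independent bounded vectors with mean zero and identity covariance. Fix $\zeta\in(\lambda^2,1)$. Bernstein's inequality on a fine net of directions gives $t_0>0$ such that $P(\|R\|_F\ge t)\le C\exp(-\zeta Nt^2/2)$ for $t\le t_0$.

The region $\|R\|_F\le t_0$ contributes $O(1)$ to the right side of (3) if $2a<\zeta-\lambda^2$. Its complement has probability at most $C\exp(-\zeta Nt_0^2/2)$. It also contributes $O(1)$ if $a$ and $\delta$ are small, because $R$ is bounded. So (3) is bounded.

Finally, $\mathbb E[1/L]=1$ and $\mathbb E[\mathbf 1_{\mathcal E}/L]=P_0(\mathcal E)$. Cauchy–Schwarz therefore gives (1), with $c=a/2$, and (2), both restricted to $\{q\le\delta\}$. Step 2 handles $\{q>\delta\}$, after decreasing $c$. ∎

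### B.2 Positivity of a Hessian

Define the $Nr\times Nr$ matrix
$$H=I+I_N\otimes\Lambda^2-\varepsilon Y\otimes\Lambda .$$
Let $c_0=(1-\lambda)^2/2$ and $c_1=\min_k\pi_k$.

**Proposition 10.** *There is $\delta_1>0$ such that, with probability at least $1-C\exp(-cN)$, the following holds. For all $m\in\mathbb R^{Nr}$ and all sets $O$ of at most $\delta_1N$ observations,*
$$m^\top Hm\ge c_0|m|^2,\qquad \sum_{i\in O}|m_i|^2\le(1+c_1)\,m^\top Hm .$$

*Proof.* By (2), we may work under $P_0$. After diagonalizing $\Lambda$, it suffices to treat $H=(1+\theta^2)I-\theta\varepsilon Y$ with $|\theta|\le\lambda$.

The set $\mathcal G=\{\|\varepsilon Y\|\le2+c_0\}$ is convex. By (F4) and (F1), it has probability at least $1-C\exp(-cN)$. On $\mathcal G$ we have $H\succeq c_0I$, which is the first claim.

By exchangeability, $\mathbb E_0[H^{-1}\mid\mathcal G]=aI+a'\mathbf 1\mathbf 1^\top/N$ with $|a'|\le C$. Moreover $a\to1$, because $(1+\theta^2-\theta t)^{-1}$ has integral one under the semicircle law. For a unit vector $w$ supported on at most $\delta_1N$ coordinates, the conditional mean of $w^\top H^{-1}w$ is therefore $1+O(\delta_1)+o(1)$.

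On $\mathcal G$, the map $Y\mapsto w^\top H^{-1}w$ is convex and $C\varepsilon$-Lipschitz. Infimal convolution extends it to all matrices with the same properties. The mean of the extension differs from the conditional mean by $o(1)$. By (F1), for small $\delta_1$,
$$P_0\big(\mathcal G,\ |w^\top H^{-1}w-1|>c_1/2\big)\le2\exp(-cN),$$
where $c$ does not depend on $\delta_1$.

Take a union bound over supports of size $\lfloor\delta_1N\rfloor$, and over a $1/4$-net of size at most $9^{\delta_1N}$ on each. For small $\delta_1$, all these principal submatrices of $H^{-1}$ then have norm at most $1+c_1$. The inequality $(w^\top m)^2\le(w^\top H^{-1}w)(m^\top Hm)$ gives the second claim. ∎

### B.3 Proof of Theorem 3

Apply Proposition 8 with $n=\lceil N^{2/3}\rceil$, and add $Z_O$ to $\Pi$. This can only increase the left side of the theorem. It adds at most $n\log K$ to $J=I(Z;\Pi\mid Y)$.

Let $\nu$ be the law of $Z$ given $(Y,\Pi)$, with marginals $\nu_i$. Let $m$ and $\Sigma$ be the mean and covariance of $x$ under $\nu$. We now have
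$$\mathbb E\,\mathrm{KL}(\nu\|\mu_Y)=J,\qquad \mathbb E\|\Sigma\|_F^2\le CN^{4/3}.$$

*Step 1: a quartic bound.* We have $|m|^2=N\,\mathbb E_{\nu\otimes\nu}\mathrm{tr}R$. Apply (DV) to $\nu\otimes\nu$ and $\mu_Y\otimes\mu_Y$, and use (1) and Jensen's inequality. This gives
$$\mathbb E|m|^4/N\le C(1+J).\tag{4}$$

*Step 2: comparison with a replicated model.* Round each $\nu_i$ to a probability vector $\hat\nu_i\ge(1-1/N)\nu_i$ whose entries are positive multiples of $N^{-2}$. The product measure $\hat\nu=\bigotimes_i\hat\nu_i$ takes at most $N^{2KN}$ values. The mean $\hat m_i$ of $\phi$ under $\hat\nu_i$ is $m_i+O(1/N)$.

Given $(Y,\Pi)$, draw $\ell=\lceil N^{1/3}\rceil$ independent labelings $Z^1,\dots,Z^\ell$ from $\nu$, with $Z^1=Z$. For $e=\{i,j\}$, put
$$g_e^a=(x_i^a-\hat m_i)^\top\Lambda(x_j^a-\hat m_j),\qquad s_e=\sum_{a\le\ell}g_e^a,\qquad\psi(t)=\log\mathbb E_0\exp(tY_e).$$
For each fixed value of $\hat\nu$, the expression
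$$P_0(Y)\prod_a\hat\nu(Z^a)\prod_e\exp\big(\varepsilon s_eY_e-\psi(\varepsilon s_e)\big)$$
is a probability mass function of $(Y,Z^1,\dots,Z^\ell)$. Let $F$ be its uniform average over the possible values of $\hat\nu$.

Gibbs' inequality and the convexity of relative entropy give
$$\mathbb E\log F\le\mathbb E\log\Big[P(Y)\prod_a\mu_Y(Z^a)\Big]+\ell J .$$
The bracket equals $P_0(Y)L^{1-\ell}\prod_a\pi(Z^a)L_{Z^a}$, and $\mathbb E\log L\ge0$. Bound $F$ from below by the term corresponding to the realized $\hat\nu$, and divide by $\ell$. We obtain
$$J+CN^{2/3}\log N\ \ge\ \mathbb E\Big[\log\frac{\hat\nu(Z)}{\pi(Z)}+\varepsilon\sum_eY_eg_e^1-\log L_Z-\frac1\ell\sum_e\psi(\varepsilon s_e)\Big].\tag{5}$$

*Step 3: evaluation of (5).* The first term has expectation at least $\mathbb E\sum_i\mathrm{KL}(\nu_i\|\pi)-2$.

Taylor expansion and $\mathbb E[Y_e^2\mid Z]=1+O(\varepsilon)$ give
$$\mathbb E\log L_Z=\varepsilon\,\mathbb E\sum_eY_e\Gamma_e-\frac N4\mathrm{tr}\Lambda^2+O(\sqrt N).$$
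Also $\mathbb E_\nu[g_e^1-\Gamma_e]=-m_i^\top\Lambda m_j+O(N^{-2})$. The second and third terms of (5) therefore contribute
$$-\frac12\mathbb E\big[m^\top(\varepsilon Y\otimes\Lambda)m\big]+\frac N4\mathrm{tr}\Lambda^2+O(\sqrt N).$$

For the last term, let $\bar g_e=\mathbb E_\nu g_e^1=\mathrm{tr}(\Lambda\Sigma_{ji})+O(N^{-2})$. Then $\mathbb E\sum_e\bar g_e^2\le CN^{4/3}$. The $g_e^a$ are bounded and conditionally independent in $a$, so
$$\mathbb E_\nu s_e^2\le\ell\,\mathbb E_\nu(g_e^1)^2+\ell^2\bar g_e^2,\qquad\mathbb E_\nu|s_e|^3\le C(\ell^{3/2}+\ell^3\bar g_e^2).$$
Since $\psi(t)\le t^2/2+C|t|^3$, we get
$$\frac1\ell\,\mathbb E\sum_e\psi(\varepsilon s_e)\le\frac N4\,\mathbb E\,\mathrm{tr}\big[(\Lambda\hat\Sigma)^2\big]+CN^{2/3},\qquad\hat\Sigma=\frac1N\sum_i(x_i-\hat m_i)(x_i-\hat m_i)^\top .$$

Put $\Delta=N^{-1}\sum_im_im_i^\top$ and $E=N^{-1}\sum_i(x_i-m_i)m_i^\top$. Then
$$\hat\Sigma=X^\top X/N-\Delta-E-E^\top+O(1/N).$$
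All these matrices are bounded. Moreover $\mathbb E\|X^\top X/N-I\|=O(N^{-1/2})$, $\mathbb E_\nu E=0$, and $\mathbb E\|E\|_F^2\le C\,\mathbb E\|\Sigma\|/N=O(N^{-1/3})$. Hence
$$\mathbb E\,\mathrm{tr}\big[(\Lambda\hat\Sigma)^2\big]=\mathrm{tr}\Lambda^2-2\,\mathbb E\,\mathrm{tr}(\Lambda^2\Delta)+\mathbb E\,\mathrm{tr}\big[(\Lambda\Delta)^2\big]+O(N^{-1/3}).$$

Note that $N\,\mathrm{tr}[(\Lambda\Delta)^2]\le|m|^4/N$. Collecting the terms and using (4), we find
$$\mathbb E\,\mathcal F\le C(J+N^{3/4}),\qquad\text{where}\quad\mathcal F=\sum_i\mathrm{KL}(\nu_i\|\pi)+\frac12m^\top(H-I)m.\tag{6}$$

*Step 4: $\mathcal F$ controls $|m|^2$.* We have $\chi^2(\nu_i\|\pi)=|m_i|^2$. Pinsker's inequality gives $2\,\mathrm{KL}(\nu_i\|\pi)\ge c_1|m_i|^2$. Let $\eta=c_0c_1^2/2$. By Taylor expansion, there is $\eta'>0$ such that $2\,\mathrm{KL}(\nu_i\|\pi)\ge(1-\eta)|m_i|^2$ whenever $|m_i|\le\eta'$.

Work on the event of Proposition 10. If $|m|^2\le\delta_1\eta'^2N$, then the set $O=\{i:|m_i|>\eta'\}$ has at most $\delta_1N$ elements. Therefore
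$$2\mathcal F\ge m^\top Hm-\eta|m|^2-(1-c_1)\sum_{i\in O}|m_i|^2\ge c_1^2\,m^\top Hm-\eta|m|^2\ge\eta|m|^2 .$$
If $|m|^2>\delta_1\eta'^2N$, we use $2\mathcal F\ge-|m|^2$ instead. In both cases,
$$\eta|m|^2\le2\mathcal F+C|m|^4/N .$$
The exceptional event contributes $o(1)$ to the expectations, because all terms are $O(N^{3/2})$. Now (4) and (6) prove the theorem. ∎

We record one consequence. Pin $\lceil N^{2/3}\rceil$ labels, and write the conditional second moment as $mm^\top+\Sigma$. Jensen's inequality and Theorem 3 give, for every $\Pi$,
$$\mathbb E\big\|\mathbb E[xx^\top\mid Y,\Pi]\big\|_F\le C\big(I(Z;\Pi\mid Y)+N^{3/4}\big).\tag{7}$$

## Appendix C. The information that one view can add

### C.1 Revealing the view one edge at a time

Let $Y$ be one view, and let $\Pi$ be any finitely valued random variable. For a set $S$ of pairs, $Y_S$ denotes $Y$ with all other entries set to zero. For $e\notin S$, define
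$$\bar\Gamma_e=\mathbb E[\Gamma_e\mid Y_S],\qquad\tilde Y_e=\frac{Y_e}{1+\varepsilon\bar\Gamma_eY_e},\qquad a_e^S=\mathbb E[\tilde Y_e\mid Y_S,\Pi].$$
The denominator is the density of $Y_e$ given $Y_S$. Hence $\mathbb E[a_e^S\mid Y_S]=\mathbb E[\tilde Y_e\mid Y_S]=0$.

**Proposition 11 (One edge).** *We have $I(Z;\Pi\mid Y_S)-I(Z;\Pi\mid Y_{S\cup\{e\}})\le\varepsilon\,\mathbb E[a_e^S\,\Gamma_e]$.*

*Proof.* By the chain rule, the left side equals $I(Z;Y_e\mid Y_S)-I(Z;Y_e\mid Y_S,\Pi)$. The first of these terms is $\mathbb E\log\varrho$, where
$$\varrho=\frac{1+\varepsilon\Gamma_eY_e}{1+\varepsilon\bar\Gamma_eY_e}=1+\varepsilon(\Gamma_e-\bar\Gamma_e)\tilde Y_e .$$
Given $(Y_S,\Pi)$, apply (DV) to the joint law of $(Z,Y_e)$ and the product of its marginals, with $F=\log\varrho$. This gives
$$I(Z;Y_e\mid Y_S,\Pi)\ge\mathbb E\log\varrho-\mathbb E\log\Big(1+\varepsilon\big(\mathbb E[\Gamma_e\mid Y_S,\Pi]-\bar\Gamma_e\big)a_e^S\Big).$$
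Conclude with $\log(1+t)\le t$ and $\mathbb E[\bar\Gamma_ea_e^S]=0$. ∎

Let $S_t$ contain each pair with probability $t$, independently of everything else. Put $u=1-t$ and
$$f(t)=I(Z;\Pi\mid S_t,Y_{S_t}).$$
Let $D_t$ be the symmetric $Nr\times Nr$ matrix whose $(i,j)$ block is $\frac\varepsilon2a_e^{S_t}\Lambda$ when $e=\{i,j\}\notin S_t$, and zero otherwise. Differentiating the polynomial $f$ and applying Proposition 11 gives
$$-f'(t)\le u^{-1}\,\mathbb E[x^\top D_tx].\tag{8}$$

We always have $|x^\top D_tx|\le C\varepsilon|S_t^c|$. The right side of (8) is thus at most $CN^{3/2}$, and the range $u<N^{-2}$ contributes $o(1)$ to its integral. For $u\ge N^{-2}$, events of probability $O(N^{-10})$ also contribute $o(1)$. We discard both contributions below.

### C.2 Size of the matrix $D_t$

From now on, assume that $\Pi$ sees $Y$ only through a degraded copy $Y^\circ$, for a fixed $\gamma>1$. Precisely, $Y$ and $\Pi$ are independent given $(Z,Y^\circ)$. Put
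$$J=I(Z;\Pi\mid Y),\qquad b=1+I(Y^\circ;\Pi\mid Z)/N .$$

**Proposition 12.** *For $u\ge N^{-2}$, we have $\mathbb E\|D_t\|_F^2\le Cub$ and $P(\|D_t\|>Cu^{1/8})\le N^{-10}$.*

*Proof.* The first bound follows the Fisher information argument of Barnes, Han and Özgür (2020). Let $k(\cdot\mid\cdot)$ be the degrading kernel, whose entries are bounded below. Let $Y^{(e)}$ be $Y$ with entry $e$ flipped, and define $\zeta_e$ by
$$1+\zeta_e=\frac{P(\Pi\mid Z,Y^{(e)})}{P(\Pi\mid Z,Y)}=\mathbb E\Big[\frac{k(Y_e^\circ\mid Y_e^{(e)})}{k(Y_e^\circ\mid Y_e)}\,\Big|\,Z,Y,\Pi\Big].$$
The ratio inside the expectation is bounded and has mean one given $(Z,Y)$. The $Y_e^\circ$ are independent given $(Z,Y)$. By Pinsker's inequality,
$$\sum_e\mathbb E\zeta_e^2\le C\sum_eI(Y_e^\circ;\Pi\mid Z,Y)\le C\,I(Y^\circ;\Pi\mid Z,Y)\le CNb .$$

Bayes' formula gives $|\mathbb E[Y_e\mid Z,(Y_{e'})_{e'\ne e},\Pi]|\le C(\varepsilon+|\zeta_e|)$. Since $\tilde Y_e=Y_e+O(\varepsilon)$, Jensen's inequality yields $\mathbb E(a_e^S)^2\le C(\varepsilon^2+\mathbb E\zeta_e^2)$ for every $S$ not containing $e$. Each pair lies outside $S_t$ with probability $u$, which proves the first bound.

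For the second bound, the matrix $(a_e^{S_t})_{e\notin S_t}$ equals $\mathbb E[Y_{S_t^c}\mid S_t,Y_{S_t},\Pi]$ plus a matrix with entries $O(\varepsilon)$ supported on $S_t^c$. By a degree bound, the latter has norm at most $C\varepsilon(Nu+\log N)$ with probability at least $1-N^{-20}$.

Given $Z$, the entries of $Y_{S_t^c}$ are independent, with means $O(u\varepsilon)$ and variances $O(u)$. By (F3), $\|Y_{S_t^c}\|\le C(\sqrt{uN}+\sqrt{\log N})$ with probability at least $1-N^{-20}$. This norm never exceeds $CN$. By Jensen's and Markov's inequalities, the conditional expectation obeys the same bound plus one, with probability at least $1-CN^{-19}$. Multiply by $\varepsilon$ and use $u^{1/8}\ge N^{-1/4}$. ∎

### C.3 Weak views

**Proposition 13.** *If $\Gamma$ is weak, then $I(Z;\Pi)\le C(J+N^{3/4}b^{1/4})$.*

*Proof.* We may assume $b\le N$, since $I(Z;\Pi)\le N\log K$. Apply Proposition 8 with $n=\lceil N^{2/3}b^{1/3}\rceil$. Let $m$ and $\Sigma$ be the mean and covariance of $x$ given $(Y,\Pi,Z_O)$. Theorem 3 gives $\mathbb E|m|^2\le C(J+n+N^{3/4})$.

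By Proposition 12 and Cauchy–Schwarz, up to the discarded terms,
$$\mathbb E[x^\top D_tx]=\mathbb E\big[m^\top D_tm+\mathrm{tr}(D_t\Sigma)\big]\le Cu^{1/8}(J+n+N^{3/4})+C\sqrt{ub}\,N/\sqrt n .$$
Insert this in (8) and integrate, using $f(0)=I(Z;\Pi)$ and $f(1)=J$. Finally, $\sqrt b\,N/\sqrt n\le n\le2N^{3/4}b^{1/4}$. ∎

### C.4 Small signals

**Proposition 14.** *There is $\lambda_0(\pi,p)>0$ such that $\lambda\le2\lambda_0$ implies $I(Z;\Pi)\le C(J+b)$.*

*Proof.* Write $S=S_t$. Let $\mu_S$ be the law of $Z$ given $(S,Y_S)$, and let $m_S$ be the mean of $x$ under it. We take $\lambda\le1$, so the constants in Steps 1 and 2 depend only on $(\pi,p)$. By (F3), $\|\varepsilon Y_S\|\le C$ with probability at least $1-N^{-20}$. We work on this event.

*Step 1: concentration under $\mu_S$.* We use the decomposition of Bauerschmidt and Bodineau (2019). Let $\xi\in\{0,1\}^{NK}$ be the indicator coding of the labels. Then $\mu_S\propto\pi(z)\exp(\xi^\top\mathcal J\xi/2)$, where $\mathcal J$ has entries $\log(1+\varepsilon\Gamma(k,l)Y_{ij})$ for $\{i,j\}\in S$, and zero elsewhere. Taylor expansion gives $\|\mathcal J\|\le C\lambda$, which is at most $1/8$ when $\lambda_0$ is small.

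Since $|\xi|^2=N$, we may replace $\mathcal J$ by $\mathcal J'=\mathcal J+I/4$. Draw $g\sim\mathcal N(\mathcal J'^{1/2}\xi,I)$. Given $g$, the labels are independent, so $\mathrm{Cov}(\xi\mid g)\preceq I$. The negative log-density of $g$ has Hessian
$$I-\mathcal J'^{1/2}\,\mathrm{Cov}(\xi\mid g)\,\mathcal J'^{1/2}\succeq\tfrac58I .$$

Let $F$ be a convex 1-Lipschitz function of $x$. By (F1), $F-\mathbb E[F\mid g]$ is sub-Gaussian given $g$. The gradient of $\mathbb E[F\mid g]$ is $\mathcal J'^{1/2}\mathrm{Cov}(\xi,F\mid g)$, whose norm is at most $\sqrt{\mathrm{Var}(F\mid g)}\le C$. By (F1) again, $\mathbb E[F\mid g]$ is sub-Gaussian about its mean. Hence $x$ has convex concentration under $\mu_S$.

Expand $x^\top Dx$ around $m_S$. Apply (F2) to the quadratic part and convex concentration to the linear part. For symmetric $D$ with $\|D\|\le c$, this gives
$$\log\mathbb E_{\mu_S}\exp\big(x^\top Dx-\mathbb E_{\mu_S}x^\top Dx\big)\le C\big(\|D\|_F^2+\|D\|^2|m_S|^2\big).\tag{9}$$

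*Step 2: the posterior mean.* By (9), $\mathrm{Var}_{\mu_S}(\sum_ew_e\Gamma_e)\le C\lambda^2(1+|m_S|^2)$ for every unit vector $(w_e)$. Applying Cauchy–Schwarz to each of the $Nr$ coordinates of $x$, we get
$$\sum_e|\mathrm{Cov}_{\mu_S}(x,\Gamma_e)|^2\le C\lambda^2N(1+|m_S|^2).$$
By Bayes' formula, $m_{S\cup\{e\}}-m_S=\varepsilon\,\mathrm{Cov}_{\mu_S}(x,\Gamma_e)\,\tilde Y_e$. This is a martingale increment. Hence $\chi(t)=1+\mathbb E|m_{S_t}|^2$ satisfies
$$\chi'(t)=u^{-1}\,\mathbb E\sum_{e\notin S}|m_{S\cup\{e\}}-m_S|^2\le C\lambda^2\chi(t)/u .$$
Here the exceptional event adds only $O(\lambda^2N^{-18})/u$. Since $\chi(0)=1$, we obtain $\chi(t)\le u^{-1/16}$ when $\lambda_0$ is small.

*Step 3: integration.* Since $\mathbb E[D_t\mid S,Y_S]=0$, centering $x^\top D_tx$ under $\mu_S$ does not change its expectation. Given $(S,Y_S,\Pi)$, apply (DV) with reference measure $\mu_S$, and use (9) with $D=cu^{-1/8}D_t$. Proposition 12 gives, up to the discarded terms,
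$$\mathbb E[x^\top D_tx]\le Cu^{1/8}\big(f(t)+\chi(t)\big)+Cu^{7/8}b .$$
By (8), $-f'(t)\le Cu^{-7/8}f(t)+Cu^{-15/16}b$. Both powers of $u$ are integrable. Grönwall's inequality gives $f(0)\le C(f(1)+b)$. ∎

## Appendix D. Proof of the lower bounds

### D.1 Information in a transcript

Condition on $W$ and on all coins. These are independent of $Z$, and the protocol becomes deterministic.

Realize each actual view as a degraded copy $Y^{\circ v}$ of an auxiliary view $Y^v$ with matrix $\gamma\Gamma_{W_v}$, independently over $v$ given $Z$. In the weak case, choose $\gamma>1$ so that every $\gamma\Gamma_s$ is still weak. In the small-signal case, take $\gamma=2$. Appendix C applies to each $Y^v$, with $\Pi$ any transcript.

The inputs producing a given transcript form a product set. The pairs $(Y^v,Y^{\circ v})$ therefore remain independent given $Z$ and the transcript. By the chain rule, write $I(Z;\Pi)=\sum_v\iota_v$, where $\iota_v\ge0$ collects the bits written by view $v$. Then
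$$I(Z;\Pi\mid Y^v)\le I(Z;\Pi\mid Y^v,Y^{\circ v})\le I(Z;\Pi)-\iota_v.\tag{10}$$

The first inequality holds because $Y^{\circ v}$ is independent of $Z$ given $Y^v$. For the second, apply the chain rule again. A bit written by $v$ contributes nothing. Any other bit is independent of $(Y^v,Y^{\circ v})$ given $Z$ and the past, so conditioning on this pair cannot increase its information about $Z$. This is the usual comparison of internal and external information (Barak et al., 2013).

### D.2 Proof of Theorem 1

Let $\Pi_t$ be the board after $t$ rounds, and let $I_t=I(Z;\Pi_t)$. Let $M_v$ be the next message of view $v$. These messages are independent given $(Z,\Pi_t)$, so
$$I_{t+1}\le I_t+\sum_vI(Z;M_v\mid\Pi_t)\le\sum_vI(Z;\Pi_t,M_v).$$

Apply Appendix C to $Y^v$ and $\Pi=(\Pi_t,M_v)$. By (10), $J\le I_t$. Once the other views are fixed, $\Pi$ is determined by the $(t+1)B$ bits written by $v$. The other views are independent of $Y^{\circ v}$ given $Z$. Hence $b\le1+(t+1)B/N$.

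Put $\kappa=(B/N^2)^{1/4}$ in the weak case and $\kappa=B/N^2$ in the small-signal case. Propositions 13 and 14 give
$$I_{t+1}\le CV\big(I_t+(t+1)N\kappa\big).$$
Since $I_0=0$, we obtain $I_T\le(C'V)^TN\kappa$. As $N\kappa\ge1/2$, Proposition 6 concludes. ∎

### D.3 Proof of Theorem 2

A few bits can unlock a long message sent earlier in scrambled form, so the information on the board may jump. We therefore follow an upper bound on it that grows regularly.

Fix an order on the pairs. For view $v$, let $a_e(\Pi)$ be the quantity $a_e^S$ of Appendix C.1, where $S$ is the set of pairs preceding $e$. Define
$$\Psi_v(\Pi)=\varepsilon\,\mathbb E\sum_ea_e(\Pi)\,\Gamma_e,\qquad\Psi(\Pi)=\sum_v\Psi_v(\Pi).$$
Summing Proposition 11 over $e$ and using (10) gives $\iota_v\le\Psi_v(\Pi)$. Therefore
$$I(Z;\Pi)\le\Psi(\Pi).\tag{11}$$
For the empty transcript, $\Psi=0$.

Pad the transcript, and cut it into blocks of $n=\lceil\delta N\rceil$ bits. Let $\Pi_j$ consist of the first $j$ blocks. Fix $j$ and $v$, and write $Y=Y^v$. Let $p_e$ be the law of $Y_e$ given the preceding entries and $\Pi_j$. Let $p'_e$ be the same law with $\Pi_{j+1}$ in place of $\Pi_j$. Put $h_e=1-\sum_y\sqrt{p_e(y)p_e'(y)}$. Then
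$$\big(a_e(\Pi_{j+1})-a_e(\Pi_j)\big)^2\le Ch_e .$$

Since $(1-h)\exp h\le1$, successive conditioning gives
$$\mathbb E\Big[\exp\Big(\sum_eh_e\Big)\prod_e\sqrt{p_e(Y_e)/p_e'(Y_e)}\Big]\le1 .$$
Moreover,
$$\prod_e\frac{p_e(Y_e)}{p_e'(Y_e)}=\frac{P(Y\mid\Pi_j)}{P(Y\mid\Pi_{j+1})}\ge P(\Pi_{j+1}\mid\Pi_j).$$
A block takes at most $2^n$ values, so the last quantity is below $\exp(-2n)$ with probability at most $\exp(-n)$. By Markov's inequality, $\sum_eh_e\le2n$ outside an event of probability $2\exp(-n)$.

Condition on $(Y,\Pi_{j+1})$ and apply Cauchy–Schwarz to the sum over $e$. Then use (7), (10) and (11). For large $N$,
$$\Psi_v(\Pi_{j+1})-\Psi_v(\Pi_j)\le C\sqrt\delta\;\mathbb E\big\|\mathbb E[xx^\top\mid Y,\Pi_{j+1}]\big\|_F+1\le C'\sqrt\delta\,\big(\Psi(\Pi_{j+1})+N^{3/4}\big)+1 .$$
Sum over $v$, and choose $\delta$ so that $C'V\sqrt\delta=1/2$. For large $N$, this gives
$$\Psi(\Pi_{j+1})+N^{3/4}\le3\big(\Psi(\Pi_j)+N^{3/4}\big).$$
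There are at most $1+B_{\rm tot}/(\delta N)$ blocks. By (11), the full transcript satisfies $I(Z;\Pi)\le3N^{3/4}\exp(CV^2B_{\rm tot}/N)$. Proposition 6 concludes. ∎

## Appendix E. Details of the quantized power method

We prove Theorem 4. Here $Y^v$ again denotes the actual view. Let $\beta=\sqrt{d/N}$, so that $\beta^{-2}\le2N^2/B$.

Replace $T$ by $\min(T,\lceil1/\beta\rceil)$, so that $\beta T\le2$. Since $\beta^{-2\beta}<3$, the hypothesis still gives $V\ge C_1\beta^{-2/T}$, with $C_1$ as large as we wish. Keep only $\lceil C_1\beta^{-2/T}\rceil=O(N)$ views.

### E.1 The averaged matrix

Put
$$\bar G=\frac1V\sum_vG_v,\qquad G^\star=\frac1V\sum_v\big(X\Lambda_{W_v}X^\top/N\big)^2 .$$
Comparing entries gives $\|\mathbb E[\bar G\mid Z,W]-G^\star\|\le C/N$. The matrix $G^\star$ is positive semidefinite, and its range lies in that of $X$.

Let $\Gamma_s\ne0$. With probability at least $\rho_s/2$, component $s$ contains at least a fraction $\rho_s/2$ of the views. Since $X^\top X/N\to I$, taking traces shows that $\|G^\star\|\ge c$ with probability at least $c$.

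Condition on $(Z,W)$, fix a unit vector $w$, and let $y$ list all the entries $Y_e^v$. Then
$$NV\,w^\top\bar Gw=\sum_v\Big(|Y^vw|^2-\sum_{i,j}(Y_{ij}^v)^2w_j^2\Big)=y^\top\mathcal Qy,$$
where $\|\mathcal Q\|\le2$, $\|\mathcal Q\|_F^2\le CNV$ and $|\mathbb Ey|^2\le CNV$. By (F1) and (F2), the centered form has log-Laplace transform at most $Ct^2NV$ for $|t|\le c$.

Take $t=\pm c/\sqrt V$, and a union bound over a $1/4$-net of size $9^N$. With probability at least $1-\exp(-N)$,
$$\|E\|\le C/\sqrt V,\qquad\text{where }E=\bar G-G^\star .$$
The case of one view shows that $\max_v\|G_v\|\le C$ with probability $1-o(1)$. We now fix data for which these bounds hold, $\|G^\star\|\ge c$, and $X^\top X\succeq NI/2$. Such data have probability at least $c$.

### E.2 Length of the messages

The matrix that a view rounds has entrywise $\ell_1$ norm at most $CNd/h$. Unbiased rounding preserves the expected absolute value of each entry. By Hoeffding's inequality, all messages have $\ell_1$ norm at most $a=\lceil2CNd/h\rceil$ with probability $1-o(1)$.

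There are at most $2^a\binom{Nd+a}{a}$ integer matrices of this kind. For large $h$, this number is at most $2^{Nd/2}\le2^B$. We may therefore analyze the iteration without a length constraint, at a cost of $o(1)$ in probability.

### E.3 The iteration

We have $U_{t+1}=\bar GU_t+\|U_t\|\,\Xi_t$, with the convention that a zero iterate stays zero. Given the past, the entries of $\Xi_t$ are independent, centered and sub-Gaussian with scale $h/\sqrt{NV}$.

Let $\theta=\|\bar G\|$. For large $C_1$, we have $\theta\ge c$ and $\theta>\|E\|$. Let $P$ project onto the eigenvectors of $\bar G$ whose eigenvalues exceed $\|E\|$ in modulus. By Weyl's inequality, $P$ has rank at most $r$. With $\kappa=C/\sqrt V$, we have, conditionally on the past,
$$\mathbb E\big(\|E\|+\|\Xi_t\|\big)\le\kappa\theta,\qquad\mathbb E\|P\Xi_t\|\le\kappa\beta\theta .$$
Given a small $\eta>0$, choose $C_1$ so that $\kappa\le\eta\beta^{1/T}$. Then $\kappa\le\eta$ and $\kappa^T\le\eta\beta$.

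Put $n_t=\|U_t\|/\theta^t$. Split $U_t$ into $PU_t$ and $(I-P)U_t$, and use $\mathbb E\|PU_0\|\le\sqrt r\,\beta$. This gives
$$\mathbb En_t\le\sqrt r\,\beta+\kappa\beta\sum_{j<t}\mathbb En_j+\kappa\,\mathbb En_{t-1}.$$
Recall that $n_0=1$ and $\beta T\le2$. For small $\eta$, induction gives $\mathbb En_t\le\kappa^t+2(\sqrt r+1)\beta$ for all $t\le T$. In particular, $\sum_{j<T}\mathbb En_j\le C$.

Let $w_1$ be a unit eigenvector of $\bar G$ whose eigenvalue has modulus $\theta$. Then
$$n_T\ge|U_0^\top w_1|-\sum_{j<T}n_j\|P\Xi_j\|/\theta ,$$
and the sum has expectation at most $C\eta\beta$. The variable $|U_0^\top w_1|^2$ has mean $\beta^2$ and second moment at most $3\beta^4$. By the Paley–Zygmund inequality, $|U_0^\top w_1|\ge\beta/2$ with probability at least $3/16$.

Let $P_X^\perp$ project onto the orthogonal complement of the range of $X$. Since $P_X^\perp\bar G=P_X^\perp E$, we have
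$$\mathbb E\|P_X^\perp U_T\|/\theta^T\le\kappa\,\mathbb En_{T-1}\le C\eta\beta .$$

For small $\eta$, Markov's inequality shows that, with probability at least $1/8$, both $n_T\ge\beta/4$ and $\|P_X^\perp U_T\|/\theta^T\le\beta/8$. The leading left singular vector $w$ of $U_T$ then satisfies $|P_X^\perp w|\le1/2$, and hence $|X^\top w|\ge\sqrt N/2$. Proposition 7 gives an expected score bounded below by a positive constant. ∎
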